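\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{Short proofs of the tight bounds for SGD without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent without replacement (SGDo) passes repeatedly over $n$ functions, each time in a fresh random order. Rajput, Gupta, and Papailiopoulos showed that after $T$ iterations its mean squared error is $\tilde{\mathcal{O}}\left(\frac{1}{T^2}+\frac{n^2}{T^3}\right)$ when the objective is a strongly convex quadratic, and can be $\Omega\left(\frac{n}{T^2}\right)$ when it is only smooth and strongly convex. We give short, self-contained proofs of both theorems. The upper bound is a bias--variance decomposition, in which the variance is small because consecutive gradient steps almost commute. The lower bound holds because a gradient step on the hard function is the maximum of two affine maps. Both proofs give better constants under weaker hypotheses than the originals.
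\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes an average
\[
F(x)=\frac1n\sum_{i=1}^n f_i(x)
\]
by repeatedly choosing an index $i$ and moving from $x$ to $x-\alpha\nabla f_i(x)$, where $\alpha$ is the step size. If indices are drawn with replacement, each move is an unbiased estimate of a gradient step on $F$, and the error after $T$ iterations is of order $1/T$ for strongly convex $F$. SGD without replacement (SGDo), also called random reshuffling, reads the indices from a random permutation and draws a new one after each pass. Its steps are biased and dependent, but it often converges faster.

\citet{gop} gave an asymptotic explanation of this speedup. \citet{hs} then proved a rate of $\tilde{\mathcal{O}}\left(\frac1{T^2}+\frac{n^3}{T^3}\right)$ for sums of quadratics, and \citet{njn} proved $\tilde{\mathcal{O}}\left(\frac n{T^2}\right)$ for strongly convex sums of smooth convex functions. Here $\tilde{\mathcal{O}}$ suppresses logarithms. In the other direction, \citet{ss} found quadratics on which the error is $\Omega\left(\frac1{T^2}+\frac{n^2}{T^3}\right)$. The main result of \citet{rgp} is a pair of theorems that make these bounds meet: an upper bound of $\tilde{\mathcal{O}}\left(\frac1{T^2}+\frac{n^2}{T^3}\right)$ for quadratic $F$, and a lower bound of $\Omega\left(\frac n{T^2}\right)$ for the general class.

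Both of their proofs track how far the iterates move from the start of a pass, and then control the error terms that this movement creates. Later work has extended the two theorems considerably, but the proofs still require a long series of estimates; see Table~\ref{tab} and Section~\ref{sec:related}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.21\textwidth}|p{0.71\textwidth}|}
\hline
\multicolumn{2}{|c|}{Upper bound for quadratic $F$}\\
\hline
\citet{rgp} & Swap coupling, displacement bound, auxiliary trajectory with frozen gradients, three error estimates, absorption of the errors into a descent term\\
\hline
\citet{li} (larger class) & Coupling, moments of permutation prefixes, displacement bound, auxiliary trajectory with frozen gradients, absorption of the errors\\
\hline
Theorem~\ref{thm:upper} & Swap coupling, one martingale\\
\hline\hline
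\multicolumn{2}{|c|}{Lower bound for smooth, strongly convex $F$}\\
\hline
\citet{rgp} & Displacement bound, conditioning on signs of partial sums, Stirling estimates, cases on the size of the iterate, a proof that the error does not fall back\\
\hline
Theorem~\ref{thm:lower} & Two linear recursions, one fourth moment\\
\hline
\end{tabular}
\caption{The ingredients of the earlier proofs and of the proofs given here.}
\label{tab}
\end{table}

\paragraph{Our Contributions:}
We prove both theorems of \citet{rgp} at full strength, including their explicit constants. Each follows from two short lemmas, and neither needs a bound on the movement within a pass. The upper bound holds for every step size $\alpha\le 1/L$, where $L$ is the smoothness constant, and for any number of passes. The lower bound holds for every $n\ge2$, and the same one-dimensional function is hard for all step sizes.

For the upper bound, we treat the mean and the variance of a pass separately. Since $\nabla F$ is affine, the mean follows gradient descent up to an error of $\mathcal{O}(\alpha^2)$ per step. Exchanging two neighbors in the permutation changes the outcome by $\mathcal{O}(\alpha^2)$, which limits the variance to $\mathcal{O}(n^3\alpha^4)$.

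For the lower bound, we keep the piecewise quadratic function of \citet{rgp}. A pass over it ends to the right of the corresponding pass over either of its two quadratic pieces. The noise in each of those passes has mean zero, but the larger of the two noises has positive mean. This gives a linear recursive inequality for the expected iterate.

\section{Related Work}\label{sec:related}

\citet{mkr} give a simple analysis of the $\tilde{\mathcal{O}}(n/T^2)$ upper bound, which does not yield the faster rate for quadratics. \citet{ays} obtain the faster rate for possibly nonconvex quadratic components through estimates on random matrix products, and for convex components with decreasing step sizes. \citet{li} obtains it whenever $F$ has a Lipschitz Hessian, without convex components or a gradient bound. That class is larger than ours. Like the proof in \citep{rgp}, Li's proof compares SGDo with a trajectory whose gradients are all evaluated at the start of the pass. \citet{yrs} and \citet{cly} extend the lower bound, and the latter sharpen its dependence on the condition number. Both retain the analysis of partial sums and use separate functions for three ranges of step sizes. A recent survey is \citep{survey}.

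Several of our ingredients come from earlier work. The coupling in Lemma~\ref{lem:mean} is due to \citet{njn} and rests on the stability argument of \citet{hrs}. \citet{rgp} apply it to gradients along their auxiliary trajectory, whereas we apply it along the true one. That the order of gradient steps matters only at second order is familiar from Taylor expansions of a pass \citep{gop,npk}, and revealing a permutation through a martingale goes back to \citet{maurey}. For the lower bound, \citet{rgp} already compare with one quadratic piece, to show that the expected iterate is nonnegative. Under independent noise, the bias of SGD on piecewise quadratics was studied by \citet{woodworth} and by \citet{gym}, who compare with both pieces. To our knowledge, what is new here is the variance argument of Lemma~\ref{lem:var}, and the use of a pathwise maximum in Lemma~\ref{lem:drift} to reduce the lower bound to a single weighted sum of signs.

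\section{Preliminaries and Notation}

SGDo runs for $K$ passes, or epochs, so that $T=nK$. It starts from a deterministic point $x_0^1$. Epoch $j$ draws a uniform permutation $\sigma^j$ of $[n]=\{1,\dots,n\}$, independently of the past, and computes
\[
x_i^j=x_{i-1}^j-\alpha\nabla f_{\sigma^j(i)}(x_{i-1}^j)\quad(i=1,\dots,n),\qquad x_0^{j+1}=x_n^j.
\]
The output is $x_T:=x_n^K$, and $x^*$ is the minimizer of $F$. When we discuss a single epoch, we omit the superscript.

\begin{assumption}[Convex Components]\label{a:first}
Each $f_i:\mathbb{R}^d\to\mathbb{R}$ is convex.
\end{assumption}
\begin{assumption}[Strong Convexity]
The function $F(x)-\frac\mu2\|x\|^2$ is convex, where $\mu>0$.
\end{assumption}
\begin{assumption}[Bounded Gradients]\label{a:grad}
We have $\|\nabla f_i(x)\|\le G$ for every $i$ and every point $x$ that SGDo visits under some choice of the permutations.
\end{assumption}
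\begin{assumption}[Lipschitz Gradients]\label{a:lip}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\citet{rgp} place the iterates in a bounded domain and bound the gradients throughout it, which implies Assumption~\ref{a:grad}. We will verify this stronger condition for the lower bound.

The only outside fact we use is the textbook inequality
$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\frac1L\|\nabla f(x)-\nabla f(y)\|^2$,
valid for convex $f$ with $L$-Lipschitz gradient \citep[Theorem~2.1.5]{nesterov}. By expanding the square, it shows that for $\alpha\le 2/L$ each gradient step $S_i(x):=x-\alpha\nabla f_i(x)$ is nonexpansive:
\begin{equation}\label{eq:nonexp}
\|S_i(x)-S_i(y)\|\le\|x-y\|.
\end{equation}

\section{Optimal Rates for Quadratics}

In this section the objective is quadratic. Its components need not be.

\begin{assumption}[Quadratic Objective]\label{a:quad}
$F$ is quadratic with Hessian $H$. Thus $\nabla F(x)=H(x-x^*)$ and $\mu I\preceq H\preceq LI$.
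\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:first}--\ref{a:quad}, for every $K\ge1$ and $0<\alpha\le1/L$,
\begin{equation}\label{eq:upper}
\E\|x_T-x^*\|^2\le e^{-\alpha\mu T}\|x_0^1-x^*\|^2+\frac{4\alpha^2G^2L^2}{\mu^2}+\frac{\alpha^4G^2L^2n^2T}{3}.
\end{equation}
In particular, if $\alpha=\frac{4l\log T}{\mu T}$ with $0<l\le2$, and $T\ge\max\{2,\,8\frac L\mu\log T\}$, then
\begin{equation}\label{eq:rate}
\E\|x_T-x^*\|^2\le\frac{\|x_0^1-x^*\|^2}{T^{4l}}+\frac{2^{8}G^2L^2\log^2T}{\mu^4T^2}+\frac{2^{11}G^2L^2n^2\log^4T}{\mu^4T^3}.
\end{equation}
\end{theorem}

Taking $l=2$ gives the rate $\tilde{\mathcal{O}}\left(\frac1{T^2}+\frac{n^2}{T^3}\right)$. The formal version of Theorem~1 in \citep{rgp} uses the same step size under the stronger hypothesis $K\ge128\frac{L^2}{\mu^2}\log T$. Its bound has $T^{l}$, $2^{13}\log^3T$ and $2^{15}$ in place of our $T^{4l}$, $2^8\log^2T$ and $2^{11}$, so \eqref{eq:rate} implies it term by term.

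\subsection{Proof of Theorem~\ref{thm:upper}}

The following two lemmas describe one epoch, under the hypotheses of the theorem. In both, the starting point $x_0$ is fixed and expectations are over the permutation $\sigma$ of that epoch.

\begin{lemma}[Mean]\label{lem:mean}
With $q:=(1-\alpha\mu)^n$ and $B:=2\alpha GL/\mu$,
\[
\|\E x_n-x^*\|\le q\|x_0-x^*\|+(1-q)B.
\]
\end{lemma}

\begin{lemma}[Variance]\label{lem:var}
With $V:=n^3\alpha^4G^2L^2/3$,
\[
\E\|x_n-\E x_n\|^2\le V.
\]
\end{lemma}

Since $0\le q\le1$ and the square is convex, the lemmas give
\[
\E\|x_n-x^*\|^2=\|\E x_n-x^*\|^2+\E\|x_n-\E x_n\|^2\le q\|x_0-x^*\|^2+(1-q)B^2+V.
\]
Applying this to each of the $K$ epochs, we obtain
\[
\E\|x_T-x^*\|^2\le q^K\|x_0^1-x^*\|^2+B^2+KV.
\]
As $q^K\le e^{-\alpha\mu T}$, this proves \eqref{eq:upper}. For \eqref{eq:rate}, substitute $\alpha\mu T=4l\log T$ and $\alpha\le\frac{8\log T}{\mu T}\le\frac1L$. \qed

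\subsection{The mean follows gradient descent}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Fix $i\in[n]$, and let $J$ be uniform on $[n]$ and independent of $\sigma$. Form $\sigma'$ by exchanging the entries of $\sigma$ in positions $i$ and $J$, and let $x'_0=x_0,x'_1,\dots,x'_n$ be its iterates. Then
\[
\E\nabla f_{\sigma(i)}(x_{i-1})=\E\nabla f_{\sigma(J)}(x'_{i-1})
\qquad\text{and}\qquad
\E\nabla F(x_{i-1})=\E\nabla f_{\sigma(J)}(x_{i-1}).
\]
The first identity holds because $\sigma'$ is uniform and $\sigma'(i)=\sigma(J)$. The second follows by averaging over $J$.

The two permutations differ in at most one of their first $i-1$ entries. That step separates the iterates by at most $2\alpha G$, so $\|x_{i-1}-x'_{i-1}\|\le2\alpha G$ by \eqref{eq:nonexp}. Hence $\E\nabla f_{\sigma(i)}(x_{i-1})$ is within $2\alpha GL$ of $\E\nabla F(x_{i-1})=H(\E x_{i-1}-x^*)$. Taking expectations in the update and using $\|I-\alpha H\|\le1-\alpha\mu$, we get
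\[
\|\E x_i-x^*\|\le(1-\alpha\mu)\|\E x_{i-1}-x^*\|+2\alpha^2GL.
\]
The last term equals $\alpha\mu B$, so iterating over $i=1,\dots,n$ proves the lemma.
\end{proof}

\subsection{Consecutive steps almost commute}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
At any iterate $x$, both $S_k(S_{k'}(x))$ and $S_{k'}(S_k(x))$ are within $\alpha^2GL$ of
$x-\alpha\nabla f_k(x)-\alpha\nabla f_{k'}(x)$,
because the first step moves $x$ by at most $\alpha G$. By \eqref{eq:nonexp}, exchanging two adjacent entries of $\sigma$ therefore changes $x_n$ by at most $2\alpha^2GL$.

Consider the martingale $M_i:=\E[x_n\mid\sigma(1),\dots,\sigma(i)]$, which runs from $M_0=\E x_n$ to $M_n=x_n$. Fix $i$, and let $J$ be uniform on $\{i,\dots,n\}$ and independent of $\sigma$. Move the entry $\sigma(i)$ to position $J$ by $J-i$ adjacent exchanges, and let $x_n'$ be the resulting final iterate. Inserting an element at a uniform place in a uniformly ordered list gives a uniformly ordered list. So, given $\sigma(1),\dots,\sigma(i)$, the new permutation is uniform among those that begin with $\sigma(1),\dots,\sigma(i-1)$, and the conditional mean of $x_n'$ is $M_{i-1}$. Thus
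\[
\|M_i-M_{i-1}\|=\big\|\E[x_n-x_n'\mid\sigma(1),\dots,\sigma(i)]\big\|\le2\alpha^2GL\,\E[J-i]=(n-i)\alpha^2GL.
\]
Martingale increments are orthogonal, so
\[
\E\|x_n-\E x_n\|^2=\sum_{i=1}^n\E\|M_i-M_{i-1}\|^2\le\alpha^4G^2L^2\sum_{i=1}^n(n-i)^2\le V.\qedhere
\]
\end{proof}

\section{Lower Bound Beyond Quadratics}

The proof above relies on the identity $\E\nabla F(x)=\nabla F(\E x)$. One kink in $\nabla F$ destroys this identity, and the faster rate with it.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $L\ge4$ and $G>0$. There are convex functions $f_1,\dots,f_n$ on $\mathbb{R}$ with $L$-Lipschitz derivatives and a $1$-strongly convex mean, such that the following holds. For every $x_0^1\in[0,G/2]$, and all $K$ and $\alpha$ with
\[
\frac1T\le\alpha\le\frac1{2nL},
\]
the iterates stay in a fixed bounded interval on which $|f_i'|\le G$ for all $i$, and
\[
\E|x_T-x^*|^2\ge2^{-15}G^2\alpha^2n\ge2^{-15}\,\frac{G^2n}{T^2}.
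\]
\end{theorem}

This contains the formal version of Theorem~2 in \citep{rgp}, which has the constant $2^{-56}$ and requires $L\ge2^{17}$, $\alpha\le2^{-14}/(nL)$, and $n\ge256$ divisible by $4$. To cover the other step sizes, their Corollary~1 adds a second coordinate carrying a function from \citep{ss}. That coordinate turns out to be unnecessary.

\begin{corollary}\label{cor}
Take the functions of Theorem~\ref{thm:lower} with $L=4$, and start at $x_0^1=G/2$. Then for all $n\ge2$, $K\ge1$ and $\alpha>0$,
\[
\E|x_T-x^*|^2\ge2^{-24}\,\frac{G^2n}{T^2}.
\]
\end{corollary}

We prove the corollary in Appendix~\ref{app}.

The construction is that of \citet{rgp}, with one neutral component added when $n$ is odd. Put $m:=\lfloor n/2\rfloor$. Let $s_i=1$ for $i\le m$, let $s_i=-1$ for $m<i\le2m$, and let $s_n=0$ if $n$ is odd. Define
\[
F(x)=\begin{cases}x^2/2,&x\ge0,\\ Lx^2/2,&x<0,\end{cases}
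\qquad\qquad f_i(x)=F(x)-\frac G2s_ix.
\]
The $s_i$ sum to zero, so $F$ is the mean of the $f_i$, and $x^*=0$. Since $F'(x)=\min\{x,Lx\}$, each $f_i$ is $1$-strongly convex with an $L$-Lipschitz derivative. A gradient step takes the form
\begin{equation}\label{eq:max}
S_i(x)=\max\{ax,bx\}+\frac{\alpha G}2s_i,\qquad\text{where } a:=1-\alpha,\quad b:=1-\alpha L.
\end{equation}

For the rest of this section let $0<\alpha\le1/L$, so that $0\le b\le a$ and $S_i$ is nondecreasing. On the interval $[-\frac G{2L},\frac G2]$, the derivative $F'$ increases from $-G/2$ to $G/2$. Hence $|f_i'|\le G$ there, with $f_i'\le0$ at the left endpoint and $f_i'\ge0$ at the right endpoint. It follows that each $S_i$ maps the interval into itself, which proves the boundedness claims of the theorem.

\subsection{Proof of Theorem~\ref{thm:lower}}

Expectations are now over all epochs, so the starting point $x_0$ of an epoch is random. With the convention $0^0=1$, set
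\[
u_t:=a^t-b^t,\qquad W:=\sum_{i=1}^nu_{n-i}\,s_{\sigma(i)},\qquad\Delta:=\frac{\alpha G}4\,\E|W|.
\]
The first lemma says that every epoch pushes the mean to the right by $\Delta$. The second is used to bound $\Delta$ from below.

\begin{lemma}[Drift]\label{lem:drift}
In any epoch with $\E x_0\ge0$, we have $\E x_n\ge b^n\,\E x_0+\Delta$.
\end{lemma}

\begin{lemma}[Balanced signs]\label{lem:signs}
Let $(P,Q)$ be a uniform pair of distinct elements of $\{0,\dots,n-1\}$. Then
\[
\E|W|\ge\frac{\sqrt n}3\,\E|u_P-u_Q|.
\]
\end{lemma}

Since $x_0^1\ge0$ and $\Delta\ge0$, Lemma~\ref{lem:drift} applies to every epoch in turn and gives
\begin{equation}\label{eq:unroll}
\E x_T\ge\Delta\sum_{j=0}^{K-1}b^{nj}=\Delta\,\frac{1-b^T}{1-b^n}.
\end{equation}
Next, $b^t\ge1-t\alpha L$ and $L\ge4$ imply
\begin{equation}\label{eq:gaps}
u_{t+1}-u_t=\alpha(Lb^t-a^t)\ge\alpha\left(\frac L2-1\right)\ge\frac{\alpha L}4
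\qquad\text{whenever } t\alpha L\le\frac12.
\end{equation}
For $\alpha\le\frac1{2nL}$ this covers all $t<n$, so $|u_P-u_Q|\ge\frac{\alpha L}4|P-Q|$. As $\E|P-Q|=\frac{n+1}3$, Lemma~\ref{lem:signs} yields
\[
\Delta\ge\frac{\alpha G}4\cdot\frac{\sqrt n}3\cdot\frac{\alpha L}4\cdot\frac n3=\frac{\alpha G\sqrt n}{144}\cdot n\alpha L.
\]
Finally, $1-b^n\le n\alpha L$, and $\alpha\ge1/T$ gives $b^T\le e^{-\alpha LT}\le e^{-4}$. So \eqref{eq:unroll} becomes
\[
\E x_T\ge(1-e^{-4})\,\frac{\alpha G\sqrt n}{144}\ge\frac{\alpha G\sqrt n}{150}.
\]
The theorem follows from $\E x_T^2\ge(\E x_T)^2$ and $150^2<2^{15}$. \qed

\subsection{An epoch dominates two linear epochs}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $c\in\{a,b\}$. By \eqref{eq:max}, $x_i\ge cx_{i-1}+\frac{\alpha G}2s_{\sigma(i)}$ for each $i$. Since $c\ge0$, these inequalities can be chained:
\begin{equation}\label{eq:linear}
x_n\ge c^nx_0+Z_c,\qquad\text{where } Z_c:=\frac{\alpha G}2\sum_{i=1}^nc^{n-i}s_{\sigma(i)}\ \text{ has mean zero.}
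\end{equation}
The point $x_0$ is independent of $\sigma$, and $\E x_0\ge0$. Hence
\[
\E[x_n\mid\sigma]\ge c^n\,\E x_0+Z_c\ge b^n\,\E x_0+Z_c
\]
for both values of $c$. Choose the better value for each $\sigma$ and average. The lemma follows, because
\[
\E\max\{Z_a,Z_b\}=\tfrac12\E[Z_a+Z_b]+\tfrac12\E|Z_a-Z_b|=\Delta.\qedhere
\]
\end{proof}

\subsection{Paired components give independent signs}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $t_k:=n-\sigma^{-1}(k)$, so that $(t_1,\dots,t_n)$ is a uniform ordering of $\{0,\dots,n-1\}$. Then $W=\sum_{k=1}^m\delta_k$, where each $\delta_k:=u_{t_k}-u_{t_{m+k}}$ is distributed as $u_P-u_Q$. Exchanging $t_k$ and $t_{m+k}$ preserves the law of the ordering and negates $\delta_k$ alone. So $W$ has the same law as $Y:=\sum_k\varepsilon_k\delta_k$, where the $\varepsilon_k$ are uniform signs, independent of each other and of $\sigma$.

We finish with the classical proof of Khintchine's inequality. For fixed $\delta$, expanding gives $\E_\varepsilon Y^2=\|\delta\|_2^2$ and $\E_\varepsilon Y^4\le3\|\delta\|_2^4$. By H\"older's inequality, $(\E_\varepsilon Y^2)^3\le(\E_\varepsilon|Y|)^2\,\E_\varepsilon Y^4$, and therefore
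\[
\E_\varepsilon|Y|\ge\frac{\|\delta\|_2}{\sqrt3}\ge\frac1{\sqrt{3m}}\sum_{k=1}^m|\delta_k|.
\]
Averaging over $\sigma$ gives $\E|W|\ge\sqrt{m/3}\;\E|u_P-u_Q|$, and $m\ge n/3$.
\end{proof}

\section{Conclusions and Future Work}

Both tight rates of SGDo can be explained through the mean of the iterates. An epoch adds only $\mathcal{O}(n^3\alpha^4)$ variance, and the proof of Lemma~\ref{lem:var} does not use that $F$ is quadratic. What separates the two function classes is the bias, which is $\mathcal{O}(\alpha)$ when $\nabla F$ is affine and can be $\Omega(\alpha\sqrt n)$ when $\nabla F$ has a kink at the minimizer.

We have kept the setting of \citep{rgp}, with convex components, bounded gradients and a constant step size, and we have not optimized the dependence on $L/\mu$. It would be interesting to find equally short proofs for the nonconvex components of \citep{li}, and to see whether \eqref{eq:max} leads to a lower bound for arbitrary step size schedules.

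\appendix

\section{Proof of Corollary~\ref{cor}}\label{app}

Here $L=4$ and $x_0^1=G/2$. Theorem~\ref{thm:lower} covers the range $\frac1T\le\alpha\le\frac1{8n}$. Since $n/T^2\le1/n$, it suffices to show that $\E x_T^2\ge2^{-24}G^2/n$ in each of the three remaining cases.

\paragraph{Case 1: $\alpha\le\frac1{8n}$ and $\alpha<\frac1T$.}
Taking expectations in \eqref{eq:linear} with $c=a$ in every epoch, and using $T\ge2$, we get
\[
\E x_T\ge\left(1-\frac1T\right)^T\frac G2\ge\frac G8.
\]

\paragraph{Case 2: $\frac1{8n}<\alpha\le\frac14$.}
Let $r:=\max\{2,\lceil\frac1{8\alpha}\rceil\}$, so that $r\le n$ and $r-2\le\frac1{8\alpha}\le r$. By \eqref{eq:gaps}, the sequence $u_0,\dots,u_{r-1}$ increases by at least $\alpha$ at each step. Pairing $u_t$ with $u_{r-1-t}$ shows that, for every real $y$,
\[
\sum_{t=0}^{n-1}|u_t-y|\ge\sum_{t=0}^{\lfloor r/2\rfloor-1}(u_{r-1-t}-u_t)\ge\alpha\left\lfloor\frac{r^2}4\right\rfloor\ge\frac{\alpha r^2}5.
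\]
Conditioning on $Q$ and taking $y=u_Q$ gives $\E|u_P-u_Q|\ge\frac{\alpha r^2}{5n}$. By \eqref{eq:unroll} and Lemma~\ref{lem:signs},
\[
\E x_T\ge\Delta\ge\frac{\alpha G\sqrt n}{12}\cdot\frac{\alpha r^2}{5n}\ge\frac{G}{3840\sqrt n}\ge\frac{2^{-12}G}{\sqrt n}.
\]

\paragraph{Case 3: $\alpha>\frac14$.}
Condition on all choices before the last two steps. This fixes the current iterate $x$ and the two remaining components, whose coefficients we call $s$ and $s'$. Any component shares its coefficient with at most $m-1$ of the other $n-1$, so $|s-s'|\ge1$ with probability at least $\frac12$. Put $y:=x-\alpha F'(x)$ and $h:=\alpha G/2$. The two equally likely orders give
\[
x_T=y+h(s+s')-\alpha F'(y+hs)\qquad\text{and}\qquad x_T=y+h(s+s')-\alpha F'(y+hs').
\]
The slopes of $F'$ are at least $1$. So when $|s-s'|\ge1$, these two values differ by at least $\alpha h\ge G/32$, and the conditional mean of $x_T^2$ is at least $(G/64)^2$. Hence $\E x_T^2\ge2^{-13}G^2$. \qed

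\end{document}
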